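# One Test Function and One Recursion: An Elementary Proof of Rollout Control for Variational Latent Markov Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao, Guilleminot and Tarokh bound the long-horizon error of a variational latent Markov operator by one-step quantities associated with its training objective. Their proof uses Talagrand's transportation inequality in infinite dimensions and makes two separate estimates of the physical error. We prove the same result, with the same hypotheses and constants, from Jensen's inequality, the triangle inequality, and the exponential moment of one real normal variable. A classical change of measure with a single explicit linear function replaces optimal transport. A single recursion, which compares the rollout with the mean of the noisy training transition, gives the refined bound and contains the basic one. The proof also applies unchanged to non-Gaussian encoders and sub-Gaussian transitions.

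## 1 Introduction

A learned solver for a time-dependent PDE is usually fitted on single time steps and then iterated many times. For a variational latent model, training and deployment also differ in a second way. Training compares distributions at randomly perturbed latent states, whereas deployment iterates a deterministic mean map. An error analysis has to bridge both gaps.

Liao, Guilleminot and Tarokh (2026), cited below as LGT, give such an analysis for their Variational Autoencoding Markov Operator. Their main theoretical result is the proposition *Population KL-aware rollout control with predictive refinement* in their §3.3.2. It consists of a one-step latent bound, a rollout bound, and a refinement involving the minimum of two terminal errors.

The proof in their Appendix B.4 begins with a quadratic transportation inequality for Gaussian measures on Banach spaces. It specializes this inequality to Hilbert spaces and passes through couplings to a bound on means. It then estimates the physical error twice and compares the two estimates. We know of no other proof of the proposition.

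In this work, we give a direct proof that needs no infinite-dimensional Gaussian theory beyond the definition of a Gaussian measure. The contributions are as follows.

- *No optimal transport.* The only probabilistic estimate is one application of Jensen's inequality, with a test function written down in advance.
- *One recursion.* We measure the rollout against the mean of the noisy transition. The two entries of the minimum then bound the same term, and the basic rollout bound is a special case of the refined one.
- *Two by-products.* Gaussianity can be weakened to an exponential moment bound for linear functionals. The accumulated sensitivity term can be replaced by a smaller smoothing bias.

### 1.1 Related Work

**Transportation inequalities.** The quadratic Gaussian transportation inequality is due to Talagrand (1996), and Feyel and Üstünel (2004) proved it on Gaussian Banach spaces. LGT use the version of Riedel (2017, Corollary 1.3), which is obtained from Talagrand's theorem by approximating the space, the cost, and the density. For Gaussian encoders, one could instead use the exact formula for the KL divergence between equivalent Gaussian measures (Minh, 2019), which rests on the Feldman–Hájek theorem. We use neither tool.

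**Change of measure.** Bounding a difference of expectations through an exponential moment is classical. The underlying inequality is the easy half of the variational formula of Donsker and Varadhan (1975). The method appears in Bobkov and Götze (1999), in the transportation lemma of Boucheron, Lugosi and Massart (2013, Lemma 4.18), and in Russo and Zou (2015) and Xu and Raginsky (2017). Lemma 3.1 below is an instance of this method and is not new. We prove it in full, fixing the direction and the scale of the test function at the outset so that no optimization is needed.

**Compounding errors and noise injection.** Geometric error recursions for Lipschitz models are standard (Venkatraman, Hebert and Bagnell, 2015; Asadi, Misra and Littman, 2018). Recent latent-space versions include Arnez and Gomez-Villa (2026) and Wang et al. (2026). Our recursion is of this kind. It rearranges the triangle inequalities of LGT around a different comparison sequence. The Taylor expansion under centered noise used in Proposition 3.6 is also familiar (Bishop, 1995).

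### 1.2 Roadmap

§2 fixes the model and the error quantities. §3 states the rollout theorem and the two by-products, and §4 discusses their scope. Appendix A.1 contains the entire proof of the theorem. Appendix A.2 treats the by-products, on which that proof does not depend.

**Notation.** We write $\mathsf N(m,C)$ for the Gaussian measure with mean $m$ and covariance operator $C$. The divergence $D_{\mathrm{KL}}(Q\Vert P)$ equals $\mathbb E_Q\log(\mathrm dQ/\mathrm dP)$ when $Q\ll P$, and $+\infty$ otherwise. For a random element $\mathbf X$ of a normed space, $\|\mathbf X\|_{L^2}:=(\mathbb E\|\mathbf X\|^2)^{1/2}$, where the expectation is over all randomness. Errors take values in $[0,\infty]$, and a product with an infinite factor is read as $+\infty$.

## 2 Problem Setting and Preliminaries

The model and the error quantities in this section are those of LGT.

### 2.1 Gaussian Latent Dynamics

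The physical space $\mathcal U$ is a real separable Banach space, and the latent space $\mathcal Z$ is a real separable Hilbert space. All maps and kernels are Borel. The encoder and the transition are

$$
Q_\phi(\cdot\mid\mathbf U)=\mathsf N\bigl(m_\phi(\mathbf U),K_\phi(\mathbf U)\bigr),
\qquad
P_\theta(\cdot\mid\mathbf Z)=\mathsf N\bigl(T_\theta(\mathbf Z),\alpha_\theta(\mathbf Z)^2K\bigr),
$$

where $K$ and $K_\phi(\mathbf U)$ are positive, self-adjoint and trace-class. The decoder mean is $D_\psi:\mathcal Z\to\mathcal U$.

Let $(\mathbf U_0^\star,\dots,\mathbf U_N^\star)$ be a random reference trajectory, and put $\mathbf Z_n^\star:=m_\phi(\mathbf U_n^\star)$. Given the trajectory, training draws successively

$$
\widetilde{\mathbf Z}_n\sim Q_\phi(\cdot\mid\mathbf U_n^\star),
\qquad
\widetilde{\mathbf Z}_n^+\sim P_\theta(\cdot\mid\widetilde{\mathbf Z}_n).
$$

Deployment uses the deterministic mean rollout

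$$
\widehat{\mathbf Z}_0=\mathbf Z_0^\star,
\qquad
\widehat{\mathbf Z}_{n+1}=T_\theta(\widehat{\mathbf Z}_n),
\qquad
\widehat{\mathbf U}_n=D_\psi(\widehat{\mathbf Z}_n).
$$

**Assumption 2.1 (Regularity).** The maps $T_\theta$ and $D_\psi$ have Lipschitz constants $\Lambda_T$ and $\Lambda_D$. For each $n$, we have $0<\alpha_\theta(\widetilde{\mathbf Z}_n)\le\bar\alpha$ almost surely.

### 2.2 One-Step Errors

The dynamic KL error is

$$
\kappa_n:=\Bigl(\mathbb E\,D_{\mathrm{KL}}\bigl(Q_\phi(\cdot\mid\mathbf U_{n+1}^\star)\,\Vert\,P_\theta(\cdot\mid\widetilde{\mathbf Z}_n)\bigr)\Bigr)^{1/2}.
$$

The reconstruction error and the noisy prediction error are

$$
\delta_n:=\|D_\psi(\mathbf Z_n^\star)-\mathbf U_n^\star\|_{L^2},
\qquad
\epsilon_n:=\|D_\psi(\widetilde{\mathbf Z}_n^+)-\mathbf U_{n+1}^\star\|_{L^2}.
$$

The sensitivities to encoder noise and to transition noise are

$$
\eta_n:=\|T_\theta(\widetilde{\mathbf Z}_n)-T_\theta(\mathbf Z_n^\star)\|_{L^2},
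\qquad
\rho_n:=\|D_\psi(\widetilde{\mathbf Z}_n^+)-D_\psi(T_\theta(\widetilde{\mathbf Z}_n))\|_{L^2}.
$$

## 3 Error Propagation through the Transition Mean

We state the rollout theorem in §3.1 and describe in §3.2 what else its proof gives.

### 3.1 KL Alignment and Rollout Control

Two means differ in only one direction. The KL divergence therefore needs to be tested against only one linear function, which gives the following classical estimate.

**Lemma 3.1 (Control of means).** *Let $P=\mathsf N(m,C)$ on $\mathcal Z$, and let $s>0$ satisfy $\|C\|_{\mathrm{op}}\le s$. Every probability measure $Q$ on $\mathcal Z$ with finite first moment and mean $m_Q$ satisfies*

$$
\|m_Q-m\|_{\mathcal Z}^2\le 2s\,D_{\mathrm{KL}}(Q\Vert P).
$$

The next statement is the result of LGT.

**Theorem 3.2 (Rollout control).** *Suppose Assumption 2.1 holds, and set $c:=\bar\alpha\sqrt{2\|K\|_{\mathrm{op}}}$.*

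*(a) For $0\le n<N$,*

$$
\|T_\theta(\mathbf Z_n^\star)-\mathbf Z_{n+1}^\star\|_{L^2}\le\eta_n+c\kappa_n.
$$

*(b) For $0\le n\le N$,*

$$
\|\widehat{\mathbf U}_n-\mathbf U_n^\star\|_{L^2}
\le\Lambda_D\sum_{j=0}^{n-1}\Lambda_T^{\,n-1-j}(\eta_j+c\kappa_j)+\delta_n.
$$

*(c) For $1\le n\le N$,*

$$
\begin{aligned}
\|\widehat{\mathbf U}_n-\mathbf U_n^\star\|_{L^2}
\le{}&\Lambda_D\sum_{j=0}^{n-2}\Lambda_T^{\,n-1-j}(\eta_j+c\kappa_j)+\Lambda_D\eta_{n-1}\\
&+\min\bigl\{\Lambda_Dc\kappa_{n-1}+\delta_n,\ \epsilon_{n-1}+\rho_{n-1}\bigr\}.
\end{aligned}
$$

*Empty sums are zero.*

**Remark 3.3 (Why one recursion suffices).** Both training losses control the same point, the transition mean $\mathbf Y_n:=T_\theta(\widetilde{\mathbf Z}_n)$. The KL loss places it near $\mathbf Z_{n+1}^\star$. The predictive loss, up to the sensitivity $\rho_n$, places its decoding near $\mathbf U_{n+1}^\star$. We therefore track the distance from $\widehat{\mathbf Z}_{n+1}$ to $\mathbf Y_n$. The first line of (c) bounds the distance from $\widehat{\mathbf U}_n$ to $D_\psi(\mathbf Y_{n-1})$, and the second line bounds the distance from there to $\mathbf U_n^\star$.

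### 3.2 Weaker Hypotheses and a Smaller Sensitivity Term

The proof uses the Gaussian form of the transition only through one exponential moment. It never uses the Gaussian form of the encoder.

**Corollary 3.4 (Sub-Gaussian transitions).** *Let $T_\theta$ and $D_\psi$ be Lipschitz as above. Let $Q_\phi(\cdot\mid\mathbf U)$ be any kernel with finite first moment and mean $m_\phi(\mathbf U)$. Let $P_\theta$ be any kernel such that, for some $s>0$,*

$$
\int_{\mathcal Z}e^{\langle h,\,y-T_\theta(z)\rangle}\,P_\theta(\mathrm dy\mid z)\le e^{s\|h\|^2/2}
\qquad\text{for all }h,z\in\mathcal Z.
\tag{3.1}
$$

*All three bounds of Theorem 3.2 remain valid with $c=\sqrt{2s}$.*

**Remark 3.5 (The quadratic transportation inequality can fail here).** Let $P$ be uniform on $\{-1,1\}$. This noise satisfies (3.1) with $s=1$, because $\cosh h\le e^{h^2/2}$. For $0<t<1$, let $Q_t$ give mass $(1\pm t)/2$ to $\pm1$. Transporting $P$ to $Q_t$ moves mass $t/2$ over distance $2$, so the squared Wasserstein distance is $W_2^2(Q_t,P)=2t$. On the other hand, $\log x\le x-1$ gives $D_{\mathrm{KL}}(Q_t\Vert P)\le t^2$. Letting $t\to0$ shows that no inequality $W_2^2\le C\,D_{\mathrm{KL}}$ holds for $P$.

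We return to the Gaussian model. Let $\overline{\mathbf Y}_n$ be the average of $T_\theta(\widetilde{\mathbf Z}_n)$ over the encoder noise, with the trajectory held fixed. Define the *smoothing bias*

$$
b_n:=\|\overline{\mathbf Y}_n-T_\theta(\mathbf Z_n^\star)\|_{L^2}.
$$

**Proposition 3.6 (Smoothing bias in place of sensitivity).** *Suppose Assumption 2.1 holds.*

*(a) We have $b_n\le\eta_n\le b_n+c\kappa_n$.*

*(b) One may replace $\eta$ by $b$ in parts (a) and (b) of Theorem 3.2, and inside the sum in part (c).*

*(c) Suppose that $\operatorname{Tr}K_\phi(\mathbf U_n^\star)\le\varsigma$ almost surely. Suppose also that $T_\theta$ has a Fréchet derivative $J$ with*

$$
\|T_\theta(z+h)-T_\theta(z)-J(z)h\|\le\tfrac12M_T\|h\|^2
\qquad\text{for all }z,h\in\mathcal Z.
$$

*Then $b_n\le M_T\varsigma/2$. In particular, $b_n=0$ when $T_\theta$ is affine.*

**Remark 3.7 (Interpretation).** The sensitivity $\eta_n$ can be of order $\sqrt\varsigma$, even for affine maps. Proposition 3.6 shows that the KL term already accounts for this first-order contribution. The numerical gain is at most a factor of two, since $\eta_n+c\kappa_n\le2(b_n+c\kappa_n)$.

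## 4 Conclusion and Outlook

The rollout theorem of LGT follows from one change of measure and one scalar recursion. The argument is the same in every dimension. It involves no couplings, finite-dimensional approximations, or Cameron–Martin theory.

**Limitations.** The theorem is due to LGT and the mean inequality is classical. Our contribution is the shorter route from the hypotheses to the conclusion. As in LGT, the bounds can grow geometrically when $\Lambda_T>1$, and they require one-step errors along the whole evaluation horizon.

**Future directions.** The comparison sequence $\mathbf Y_n$ has a natural analogue for objectives that sample several transitions in succession. It may be useful in the analysis of multi-step variational training.

## Appendix A Proofs

### A.1 KL Alignment and Deterministic Rollout

Besides Jensen's inequality and the triangle inequality in $L^2$, we use only that a centered real normal variable $X$ satisfies $\log\mathbb Ee^X=\tfrac12\operatorname{Var}X$.

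**Proof of Lemma 3.1.** We may assume that the divergence is finite. Then $f:=\mathrm dQ/\mathrm dP$ exists, $f>0$ holds $Q$-almost surely, and $\log f$ is $Q$-integrable. Put

$$
d:=m_Q-m,\qquad g(y):=\frac{\langle d,\,y-m\rangle}{s}.
$$

Under $Q$, the function $g$ has mean $\|d\|^2/s$. Under $P$, it is centered normal with variance $\langle Cd,d\rangle/s^2\le\|d\|^2/s$. Jensen's inequality gives

$$
\frac{\|d\|^2}{s}-D_{\mathrm{KL}}(Q\Vert P)
=\mathbb E_Q\log\frac{e^g}{f}
\le\log\int_{\{f>0\}}e^g\,\mathrm dP
\le\log\mathbb E_Pe^g
\le\frac{\|d\|^2}{2s}.
\tag{A.1}
$$

Rearranging proves the lemma. ∎

**Proof of Theorem 3.2.** Write $\mathbf Y_n:=T_\theta(\widetilde{\mathbf Z}_n)$.

*Step I: One step.* Fix the trajectory and $\widetilde{\mathbf Z}_n$. Apply Lemma 3.1 with $Q=Q_\phi(\cdot\mid\mathbf U_{n+1}^\star)$, $P=P_\theta(\cdot\mid\widetilde{\mathbf Z}_n)$ and $s=c^2/2$. These measures have means $\mathbf Z_{n+1}^\star$ and $\mathbf Y_n$, so taking expectations gives

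$$
\|\mathbf Y_n-\mathbf Z_{n+1}^\star\|_{L^2}\le c\kappa_n.
\tag{A.2}
$$

(If $K=0$, then $P$ is a point mass and a finite divergence forces $Q=P$, so (A.2) still holds.) Since $\|T_\theta(\mathbf Z_n^\star)-\mathbf Y_n\|_{L^2}=\eta_n$, part (a) follows.

*Step II: The recursion.* Let $r_n:=\|\widehat{\mathbf Z}_{n+1}-\mathbf Y_n\|_{L^2}$, so that $r_0=\eta_0$. For $n\ge1$, insert first $T_\theta(\mathbf Z_n^\star)$ and then $\mathbf Y_{n-1}$. By (A.2),

$$
r_n\le\eta_n+\Lambda_T\|\widehat{\mathbf Z}_n-\mathbf Z_n^\star\|_{L^2}
\le\eta_n+\Lambda_T(r_{n-1}+c\kappa_{n-1}).
\tag{A.3}
$$

By induction,

$$
r_n\le\eta_n+\sum_{j=0}^{n-1}\Lambda_T^{\,n-j}(\eta_j+c\kappa_j).
\tag{A.4}
$$

*Step III: Decoding.* For $n\ge1$,

$$
\|\widehat{\mathbf U}_n-\mathbf U_n^\star\|_{L^2}
\le\Lambda_Dr_{n-1}+\|D_\psi(\mathbf Y_{n-1})-\mathbf U_n^\star\|_{L^2}.
$$

Inserting $D_\psi(\mathbf Z_n^\star)$ and using (A.2) bounds the last term by $\Lambda_Dc\kappa_{n-1}+\delta_n$. Inserting $D_\psi(\widetilde{\mathbf Z}_{n-1}^+)$ bounds the same term by $\rho_{n-1}+\epsilon_{n-1}$. Together with (A.4), this proves (c).

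Choosing the first entry of the minimum in (c) gives exactly (b) for $n\ge1$. For $n=0$, part (b) is the definition of $\delta_0$. ∎

### A.2 Sub-Gaussian Transitions and Smoothing Bias

**Proof of Corollary 3.4.** In Appendix A.1, Gaussianity and the bound on $\alpha_\theta$ serve only to justify the last inequality in (A.1). That inequality is (3.1) with $h=d/s$. ∎

**Proof of Proposition 3.6.** The average $\overline{\mathbf Y}_n$ exists because $T_\theta$ is Lipschitz and, for a fixed trajectory, the encoder noise has finite second moment. Let $\mathbf W$ be any $\mathcal Z$-valued function of the trajectory. Expanding the square and averaging first over the noise gives

$$
\|\mathbf Y_n-\mathbf W\|_{L^2}^2
=\|\mathbf Y_n-\overline{\mathbf Y}_n\|_{L^2}^2+\|\overline{\mathbf Y}_n-\mathbf W\|_{L^2}^2.
\tag{A.5}
$$

Taking $\mathbf W=\mathbf Z_{n+1}^\star$ and using (A.2), we obtain

$$
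\|\mathbf Y_n-\overline{\mathbf Y}_n\|_{L^2}\le c\kappa_n,
\qquad
\|\overline{\mathbf Y}_n-\mathbf Z_{n+1}^\star\|_{L^2}\le c\kappa_n.
\tag{A.6}
$$

(a) Taking $\mathbf W=T_\theta(\mathbf Z_n^\star)$ in (A.5) gives $\eta_n^2=\|\mathbf Y_n-\overline{\mathbf Y}_n\|_{L^2}^2+b_n^2$. The claim follows from the first bound in (A.6).

(b) The second bound in (A.6) gives

$$
\|T_\theta(\mathbf Z_n^\star)-\mathbf Z_{n+1}^\star\|_{L^2}\le b_n+c\kappa_n,
$$

which is the improved part (a) of the theorem. Hence $e_n:=\|\widehat{\mathbf Z}_n-\mathbf Z_n^\star\|_{L^2}$ satisfies $e_0=0$ and $e_{n+1}\le\Lambda_Te_n+b_n+c\kappa_n$. It follows that

$$
e_n\le\sum_{j=0}^{n-1}\Lambda_T^{\,n-1-j}(b_j+c\kappa_j).
$$

The improved part (b) follows from $\|\widehat{\mathbf U}_n-\mathbf U_n^\star\|_{L^2}\le\Lambda_De_n+\delta_n$. For part (c), repeat Step III with $r_{n-1}\le\eta_{n-1}+\Lambda_Te_{n-1}$. This is the first inequality of (A.3) when $n\ge2$, and an equality when $n=1$.

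(c) Fix the trajectory, and expand $T_\theta$ at $\mathbf Z_n^\star$ with increment $\Xi_n:=\widetilde{\mathbf Z}_n-\mathbf Z_n^\star$. The linear term has mean zero. Therefore, almost surely,

$$
\|\overline{\mathbf Y}_n-T_\theta(\mathbf Z_n^\star)\|
\le\tfrac12M_T\,\mathbb E_{\Xi_n}\|\Xi_n\|^2
=\tfrac12M_T\operatorname{Tr}K_\phi(\mathbf U_n^\star)
\le\tfrac12M_T\varsigma.
$$

Taking the $L^2$ norm over the trajectory completes the proof. ∎
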